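# On Version Space Sampling via a Gaussian First Moment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of the quantum version space perceptron is governed by the probability that a Gaussian vector classifies a whole training set correctly. For data of margin $\gamma$ in $\mathbb R^D$, Sun, Roget, Di Molfetta and Kadri (2025) showed that this probability is $\Omega(\gamma^D)$ in fixed dimension and $\Omega(\gamma^D/\sqrt D)$ in growing dimension. We give a short, self-contained proof of their theorem, with the explicit lower bound $\gamma^{D-1}/\sqrt{2\pi D}$ for every margin and dimension. The proof computes one Gaussian first moment exactly. It uses no formula for spherical caps, no special functions and no asymptotic expansion. The same moment shows that the bound is asymptotically sharp in the worst case.

## 1 Introduction

A perceptron can be trained by drawing random hyperplanes until one of them separates the data. The *quantum version space perceptron* (QVSP) of Kapoor et al. (2016) accelerates this procedure by Grover's search. In both settings, the cost depends on the success probability of a single draw.

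### 1.1 Motivation and Contributions

Kapoor et al. (2016) stated that this probability is $\Theta(\gamma)$, where $\gamma$ is the geometric margin. Sun et al. (2025) located an error in that argument. Their main theorem (Theorem 3 there) replaces the statement by a dimension-dependent bound, which also fixes the number of rounds in their cutting-plane algorithms. The proof passes through the incomplete beta function, a continued fraction and Stirling's approximation.

Our contribution is a simpler proof of that theorem. The version space contains a circular cone. The Gaussian *measure* of this cone is a special function of $\gamma$ and $D$, but its Gaussian *first moment* along the axis is exactly $\gamma^{D-1}/\sqrt{2\pi}$. That moment is at most $\sqrt D$ times the measure, and the theorem follows.

The resulting inequality for the cone is known (Böröczky and Wintsche 2003), so what we offer is its derivation. As by-products, we obtain a matching worst-case upper bound and confirm the low-rank bound that Sun et al. anticipated.

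### 1.2 Outline

Section 2 fixes notation. Section 3 reviews earlier arguments, gives the complete proof in Section 3.2, and then treats sharpness. Section 4 compares the proofs, and Section 5 concludes.

## 2 Background and Preliminaries

### 2.1 Perceptron and Version Space

Let $D\ge2$. The training set consists of unit vectors $x_1,\dots,x_N\in\mathbb R^D$ with labels $y_i\in\{\pm1\}$. Its *margin* is
$$
\gamma=\max_{\|u\|=1}\ \min_{i\in[N]}\ y_i\,u^Tx_i .
$$
We assume $\gamma>0$ and let $u$ denote a maximiser. The *version space* is the cone
$$
\mathcal{VS}=\{w\in\mathbb R^D \mid y_i\,w^Tx_i>0\ \text{ for all } i\in[N]\}.
$$
We write $V(B_1)$ for the volume of the unit ball $B_1$, and $V(\mathcal{VS})$ for that of $\mathcal{VS}\cap B_1$.

### 2.2 Gaussian Sampling

Throughout, $w$ has the standard normal density $(2\pi)^{-D/2}e^{-\|w\|^2/2}$. This density depends only on $\|w\|$, so the direction $w/\|w\|$ is uniform and independent of the length $\|w\|$. Also, $\mathbb E\|w\|\le(\mathbb E\|w\|^2)^{1/2}=\sqrt D$.

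We choose orthonormal coordinates with $u$ as the first axis, and write $w=(g,z)\in\mathbb R\times\mathbb R^{D-1}$.

## 3 Simplified Analysis of Version Space Sampling

### 3.1 Review of Prior Analysis

Earlier lower bounds inscribe either a ball or a cone in the version space.

Gonen et al. (2013) prove the bound $(\gamma/2)^D$. Inscribing the open ball with centre $u/(1+\gamma)$ and radius $\gamma/(1+\gamma)$ gives the slightly better $(\gamma/(1+\gamma))^D$. This settles fixed $D$, but it does not give $\Omega(\gamma^D/\sqrt D)$ in the joint limit. At $\gamma=D^{-1/2}$, for example, it falls short by a factor of order $e^{\sqrt D}/\sqrt D$.

The cone of half-angle $\theta=\arcsin\gamma$ about $u$ is large enough. Such cones were used for version spaces by Herbrich and Graepel (2000). The probability of the cone is the normalised area of a spherical cap,
$$
\int_0^\theta\sin^{D-2}t\,\mathrm dt\ \Big/\int_0^\pi\sin^{D-2}t\,\mathrm dt. \tag{1}
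$$
Sun et al. (2025) express this quantity as an incomplete beta function and expand it asymptotically. Explicit two-sided bounds are given by Böröczky and Wintsche (2003, Corollary 3.2). The shortest earlier derivation known to us has three steps:

1. Establish (1) by slicing the sphere.
2. Insert a factor $\cos t$ in the numerator, which amounts to projecting the cap onto its base.
3. Bound the denominator by a Wallis-type or gamma-function estimate.

We keep the inscribed cone, and our weight $g$ is the Gaussian counterpart of the factor $\cos t$. Replacing a cap by a Gaussian cone is also standard; see Hoehner and Kur (2025). Integrating first along the axis is a familiar way to obtain *upper* bounds for caps, as in arXiv:2612.20070, Lemma A.8. With the weight $g$, that integration becomes exact and yields a lower bound, so steps 1 and 3 are no longer needed. None of the results reviewed here is used below.

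### 3.2 Theorem and Proof

Define
$$
k=\frac{\sqrt{1-\gamma^2}}{\gamma},\qquad C=\{(g,z)\mid g>k\|z\|\},
$$
so that $1+k^2=\gamma^{-2}$. Let $\mathbf 1_C$ be the indicator of the event $w\in C$.

**Lemma 1.** $C\subseteq\mathcal{VS}$.

*Proof.* Write $y_ix_i=(a_i,b_i)$. Then $a_i\ge\gamma$, and hence $\|b_i\|\le\sqrt{1-\gamma^2}=\gamma k$. For $w\in C$ we have $g>0$, so
$$
y_i\,w^Tx_i=a_ig+b_i^Tz\ \ge\ \gamma\,(g-k\|z\|)>0. \qquad\square
$$

**Lemma 2.** $\mathbb E[g\,\mathbf 1_C]=\gamma^{D-1}/\sqrt{2\pi}$.

*Proof.* Integrate over $g$ first, using $\int_s^\infty ge^{-g^2/2}\,\mathrm dg=e^{-s^2/2}$ with $s=k\|z\|$. Since $1+k^2=\gamma^{-2}$, this leaves
$$
\mathbb E[g\,\mathbf 1_C]
=\frac1{(2\pi)^{D/2}}\int_{\mathbb R^{D-1}}e^{-\|z\|^2/(2\gamma^2)}\,\mathrm dz
=\frac{(\gamma\sqrt{2\pi})^{D-1}}{(2\pi)^{D/2}}
=\frac{\gamma^{D-1}}{\sqrt{2\pi}}. \qquad\square
$$

**Theorem 3.** *For every $D\ge2$ and every training set in $\mathbb R^D$ with margin $\gamma\in(0,1]$,*
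$$
\Pr[w\in\mathcal{VS}]=\frac{V(\mathcal{VS})}{V(B_1)}\ \ge\ \frac{\gamma^{D-1}}{\sqrt{2\pi D}}.
$$
*In particular, this probability is $\Omega(\gamma^D)$ as $\gamma\to0$ with $D$ fixed, and $\Omega(\gamma^D/\sqrt D)$ as $\gamma\to0$ and $D\to\infty$ at any relative rate.*

*Proof.* Membership in a cone depends only on direction. Both $w$ and a uniform point of $B_1$ have uniform direction, which gives the equality. Moreover, $\mathbf 1_C$ is independent of $\|w\|$. By Lemma 2, the inequality $g\le\|w\|$, and Lemma 1,
$$
\frac{\gamma^{D-1}}{\sqrt{2\pi}}
=\mathbb E[g\,\mathbf 1_C]
\le\mathbb E\big[\|w\|\,\mathbf 1_C\big]
=\mathbb E\|w\|\cdot\Pr[w\in C]
\le\sqrt D\,\Pr[w\in\mathcal{VS}]. \tag{2}
$$
The asymptotic statements follow from $\gamma^{D-1}\ge\gamma^D$. $\square$

Consequently, $K=\lceil\sqrt{2\pi D}\,\gamma^{1-D}\ln(1/\delta)\rceil$ independent Gaussian samples contain a perfect classifier with probability at least $1-\delta$. Grover's search over these samples, as in QVSP, uses $O(\sqrt K)$ tests of membership in $\mathcal{VS}$.

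### 3.3 Sharpness of the Margin Decay

The proof of the main theorem is complete. However, a lower bound alone does not exclude the rate $\Theta(\gamma)$, and Sun et al. (2025) illustrate the failure of that rate by simulation. Lemma 2 also gives a proof of this failure.

**Proposition 4.** *For $0<\gamma<1$, let $p(D,\gamma)$ be the infimum of $\Pr[w\in\mathcal{VS}]$ over all finite training sets in $\mathbb R^D$ with margin $\gamma$. Then*
$$
\frac{\gamma^{D-1}}{\sqrt{2\pi D}}\ \le\ p(D,\gamma)\ \le\ \frac{\gamma^{D-1}}{\sqrt{2\pi(D-1)(1-\gamma^2)}}.
$$

*Proof.* The lower bound is Theorem 3. For the upper bound, take a dense sequence $v_1,v_2,\dots$ in the unit sphere of $\mathbb R^{D-1}$ with $v_2=-v_1$. For $N\ge2$, choose examples with $y_ix_i=\gamma\,(1,kv_i)$, $i\in[N]$. These are unit vectors, and $u$ attains margin $\gamma$ on them. No unit vector does better, because the first two average to $\gamma u$.

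The version space is $\{g>k\max_{i\le N}(-v_i^Tz)\}$. As $N\to\infty$, it decreases to a subset of $\{g\ge k\|z\|\}$, which differs from $C$ by a null set. Hence $p(D,\gamma)\le\Pr[w\in C]$.

On $C$ we have $g>0$ and $(1+k^2)g^2>k^2\|w\|^2$, so $g>\sqrt{1-\gamma^2}\,\|w\|$. Arguing as in (2),
$$
\frac{\gamma^{D-1}}{\sqrt{2\pi}}=\mathbb E[g\,\mathbf 1_C]\ \ge\ \sqrt{1-\gamma^2}\;\mathbb E\|w\|\cdot\Pr[w\in C].
$$
Finally, $\mathbb E\|w\|\ge\sqrt{D-1}$ by Appendix A. $\square$

Thus, for fixed $D$ and $\gamma\to0$, the worst-case probability is $\Theta(\gamma^{D-1})$. This rules out $\Theta(\gamma)$ for every $D\ge3$. When $\gamma\to0$ and $D\to\infty$, the ratio of the two bounds tends to one, so the constant in Theorem 3 is optimal.

The argument also adapts to data of small effective dimension.

**Remark 5.** Suppose the examples span a subspace of dimension $r$. This subspace contains $u$, and classification depends only on the projection of $w$ onto it, which is again standard normal. Applying Theorem 3 there gives
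$$
\Pr[w\in\mathcal{VS}]\ge\frac{\gamma^{r-1}}{\sqrt{2\pi r}}.
$$
(For $r=1$ the probability is $1/2$, and the bound still holds.) This confirms the rate $\Omega(\gamma^r)$ suggested by Sun et al. (2025, Remark 4).

Exact low rank is not required. Suppose that in Lemma 1 each $b_i$ equals $Av_i$ for some $\|v_i\|\le1$, where $A$ is a fixed symmetric matrix with eigenvalues $\sigma_1,\dots,\sigma_{D-1}$. Then $b_i^Tz\ge-\|Az\|$, so $\mathcal{VS}$ contains the cone $\{\gamma g>\|Az\|\}$. For this cone, the integrand in Lemma 2 becomes $\exp(-\|z\|^2/2-\|Az\|^2/(2\gamma^2))$. Diagonalising $A$ and applying (2) gives
$$
\Pr[w\in\mathcal{VS}]\ \ge\ \frac1{\sqrt{2\pi D}}\prod_{j=1}^{D-1}\frac{\gamma}{\sqrt{\gamma^2+\sigma_j^2}}.
$$

## 4 Discussion

Table 1 lists what each argument needs once its ball or cone has been inscribed. All of them use the radial symmetry of the Gaussian.

**Table 1.** Lower bounds on $\Pr[w\in\mathcal{VS}]$ and their ingredients

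| Argument | Ingredients | Bound | Range |
|---|---|---|---|
| Inscribed ball | Scaling of volume | $(\gamma/(1+\gamma))^D$ | All $\gamma,D$, but too weak in the joint limit |
| Sun et al. (2025) | Sector formula, incomplete beta function, continued fraction, Stirling | $\sim\gamma^{D-1}/\sqrt{2\pi(D-1)}$ | Asymptotic |
| Classical cap estimate | Formula (1), numerator bound, Wallis-type denominator bound | $\gamma^{D-1}/\sqrt{2\pi D}$ | All $\gamma,D$ |
| Section 3.2 | One Gaussian integral, $\mathbb E\lVert w\rVert^2=D$ | $\gamma^{D-1}/\sqrt{2\pi D}$ | All $\gamma,D$ |

In the spherical proofs, the factor $\sqrt D$ has to be extracted from the ratio of the areas of two spheres of consecutive dimensions. That ratio never appears in (2). There, $\sqrt D$ is the root-mean-square length of $w$, and $\gamma^{D-1}$ comes from rescaling the $D-1$ coordinates orthogonal to $u$.

## 5 Conclusion and Outlook

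The version space sampling theorem of Sun et al. (2025) follows from a single Gaussian first moment, in a non-asymptotic form with the optimal worst-case exponent and constant. Our analysis concerns the sampling probability only, and we have not revisited the quantum-walk subroutines of that work. It would be interesting to know whether the product bound in Remark 5 predicts the cost of version space sampling on realistic data.

## Appendix A: Mean Length of a Gaussian Vector

This standard estimate is used only in Proposition 4. Let $J_n=\int_0^\infty s^ne^{-s^2/2}\,\mathrm ds$. Polar coordinates give $\mathbb E\|w\|=J_D/J_{D-1}$ and $\mathbb E\|z\|=J_{D-1}/J_{D-2}$. Integration by parts gives $J_D=(D-1)J_{D-2}$, so $\mathbb E\|w\|\cdot\mathbb E\|z\|=D-1$. Since $\mathbb E\|z\|\le\sqrt{D-1}$, it follows that $\mathbb E\|w\|\ge\sqrt{D-1}$.
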